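# Characterizing the Bias of the Histogram Loss at Finite Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression networks are often trained by cross-entropy against Gaussian-smoothed labels and then used only through the mean of the predicted histogram. Existing bounds on the bias of this mean assume that the model can fit each input separately. We remove this assumption, together with the assumption of unbounded support, and determine the worst-case bias up to absolute constants. Let $w$ be the bin width, $\sigma$ the smoothing parameter, $\psi$ the padding, and $R$ the size of the label noise. Over all representations on which least squares is unbiased, the worst-case bias of the histogram loss has order
$$\min\{R,\ R^2/\sigma\}+\min\{w,\ w^4/\sigma^3\}+\sigma e^{-\psi^2/2\sigma^2}.$$
The upper bound is dimension-free and extends to every representation once the approximation error of least squares is added. We also show that, up to the last two terms, the root mean squared error is at most twice that of least squares on the same features, and that the factor two is optimal.

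## 1 Introduction

A regression model can be trained with one loss and judged by another. It then matters whether the training loss leads to the right prediction. This question arises for the *histogram loss* (HL) of Imani and White (2018), which replaces each label by a distribution over bins and fits a softmax output by cross-entropy. Its Gaussian version, HL-Gauss, has proved effective in supervised learning and in value prediction (Farebrother et al., 2024).

Imani et al. (2026, Proposition 2) characterized the minimizer of HL-Gauss and bounded the bias of its mean by $w/2$. They assume that the histogram has unbounded support and that predictions at different inputs can be optimized independently. Their problem then reduces to rounding a Gaussian variable. The bias of that operation has a classical Fourier series (Fisher, 1922) and is of order $we^{-2\pi^2\sigma^2/w^2}$. Plaue and Gutzeit (2026) review and sharpen the known bounds. Chang et al. (2026) account for truncation, but their bound on prediction error retains the divergence between the target and the fitted histogram, multiplied by the squared size of the support. The variance-dependent bounds of Wang et al. (2024) require the model to contain the true conditional distribution.

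These results leave open what happens when the model cannot fit the distribution. A representation may express the conditional mean exactly and still be too small to express the conditional histogram. Least squares is then unbiased, while HL must compromise between inputs. Lyle et al. (2019) showed that learning a distribution and learning its mean can give different means under nonlinear approximation. For binary labels, Gollakota et al. (2023) compare logistic regression with the best sigmoid model under concentration assumptions, and Gopalan et al. (2022) obtain squared-error guarantees from degree-two multicalibration. Cross-entropy training does not enforce the latter condition.

Our first contribution is a bias bound for finitely many bins and an arbitrary representation. It holds at every stationary point of a network's training loss, and its constants do not depend on the dimension, the input distribution, the weights, or the range of the labels.

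Our second contribution is a matching lower bound for each term, using three features. In particular, neither the $w/2$ bound nor its exponential refinement survives at finite capacity. Noise creates a bias that finer bins cannot remove. Even without noise, the effect of discretization is polynomial in $w/\sigma$.

Finally, we compare target distributions. Mean-preserving two-hot targets can have bias of order $w$ on a noiseless linear task. Evaluating the Gaussian density at the bin centers, instead of integrating it over the bins, makes the discretization term exponentially small again.

## 2 The Histogram Loss on a Representation

### 2.1 Defining the Loss

After a translation, the label $Y$ lies in $[-L,L]$. Given padding $\psi\ge0$, put $b=L+\psi$ and divide $[-b,b]$ into bins of width $w$. We index bins by their centers $z$, and sums over $z$ run over these centers. Let $N$ be standard normal. HL-Gauss converts a label $y$ to the weights
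$$q_y(z)=\frac{u(z-y)}{Z(y)},\qquad u(t)=\Pr(|\sigma N-t|\le w/2),\qquad Z(y)=\Pr(|y+\sigma N|\le b).$$
The bias of this conversion is $\beta(y)=\sum_z zq_y(z)-y$.

A *representation* is a square-integrable feature vector $\phi(X)\in\mathbb R^d$, such as the last hidden layer of a network. Let $\mathcal F$ be the span of its coordinates. We assume that $\mathcal F$ contains the constants. The predicted histogram and its mean are
$$h_x(z)\propto\exp(\phi(x)^\top\theta_z),\qquad m(x)=\sum_z zh_x(z),$$
and the loss is $-\mathbb E\sum_z q_Y(z)\log h_X(z)$. The law of $(X,Y)$ is arbitrary and may be the empirical distribution of a data set.

### 2.2 Stationary Predictions

The gradient in the last layer vanishes exactly when
$$\mathbb E\big[f(X)\,(q_Y(z)-h_X(z))\big]=0\quad\text{for all }f\in\mathcal F\text{ and all }z.\tag{1}$$
We assume (1) throughout and assume nothing about how $\phi$ was obtained. The weights $q_y(z)$ are bounded away from zero, so the loss is coercive and strictly convex in the logits, modulo a common shift. Hence a histogram satisfying (1) exists and is almost surely unique.

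Write $f^*(x)=\mathbb E[Y\mid X=x]$. We use $\|\cdot\|_p$ for the $L^p$ norm, $\|\cdot\|$ for the $L^2$ norm, and $\Pi$ for orthogonal projection onto $\mathcal F$. The *bias* of HL is $m-f^*$. The least-squares predictor on the same representation is $\Pi f^*$.

## 3 Theoretical Analysis

The first part of this section bounds the bias, the second shows that the bound is tight, and the third considers other target distributions. All proofs are in Appendix A. The letters $c$ and $C$ denote positive absolute constants, and
$$\Delta=\min\{w,\ w^4/\sigma^3\}+\sigma e^{-\psi^2/2\sigma^2}.$$

### 3.1 Bias for an Arbitrary Representation

**Proposition 1 (Bias Characterization at Finite Capacity).** *For every distribution, representation, and choice of $w,\sigma>0$ and $\psi\ge0$:*

1. *The component of the bias in $\mathcal F$ is $\Pi(m-f^*)=\Pi\beta(Y)$.*
2. *For every $f\in\mathcal F$, with $R=\|Y-f(X)\|_6$,*
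$$\|m-f^*\|\le\|f-f^*\|+C\big(\min\{R,\ R^2/\sigma\}+\Delta\big).\tag{2}$$
3. *For every $f\in\mathcal F$,*
$$\|Y-m\|\le2\,\|Y-f\|+C\Delta.\tag{3}$$
*If $f^*\in\mathcal F$, then also $\|m-f^*\|\le\|Y-f^*\|+C\Delta$.*

Statement 1 is the usual score equation, and it connects our setting to the earlier one. If $\mathcal F$ contains every function of $X$, it gives $m-f^*=\mathbb E[\beta(Y)\mid X]$. Without truncation $|\beta|\le w/2$, which is the bound of Imani et al. (2026).

Statements 2 and 3 also control the component outside $\mathcal F$. With $f=\Pi f^*$, the first term in (2) is the bias of least squares. The additional cost of noise and misspecification is quadratic in the residuals once $\sigma$ exceeds their size.

The proof compares $h$ with a discrete Gaussian centered at $f(X)$. This Gaussian belongs to the softmax model, so the Pythagorean identity for information projections applies (Csiszár, 1975). A direct use of this identity gives the factor two. To obtain the factor one in (2), we perturb the Gaussian by the polynomial $1+t+t^2/2$, a device familiar from Catoni (2012).

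### 3.2 Tightness of the Bound

Fix the bins and $\sigma$. For $R\ge0$, let $\mathcal B(R)$ be the supremum of $\|m-f^*\|$ over all distributions and representations such that $f^*\in\mathcal F$ and $|Y-f^*(X)|\le R$. Least squares has zero bias on all of these tasks.

**Proposition 2 (Worst-Case Bias).**

1. *There is an absolute constant $C_0$ such that, whenever $L\ge C_0(R+\sigma+w)$,*
$$c\big(\min\{R,R^2/\sigma\}+\Delta\big)\le\mathcal B(R)\le C\big(\min\{R,R^2/\sigma\}+\Delta\big).$$
2. *Fix $w,\sigma,\psi$ and allow $L$ to vary. In Statement 3 of Proposition 1, neither the factor $2$ on $\|Y-f\|$ nor the factor $1$ on $\|Y-f^*\|$ can be lowered, whatever the value of $C$.*

*The lower bounds use at most four inputs and three features.*

The condition on $L$ leaves room for the examples. The result gives $\sigma$ a role that is absent when inputs are fitted separately: increasing it beyond the noise level reduces the worst-case bias caused by noise. It also identifies a scale for the padding. For $w<\sigma$, the truncation and discretization terms are equal at $\psi=\sigma\sqrt{8\log(\sigma/w)}$.

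### 3.3 The Role of the Target Distribution

*HL-Projected* splits each label between the two nearest centers so as to preserve its mean (Bellemare et al., 2017; Imani et al., 2026). Another established choice is the *sampled Gaussian* $q_y(z)\propto e^{-(z-y)^2/2\sigma^2}$ (Gao et al., 2017).

**Proposition 3 (Other Target Distributions).**

1. *Suppose the number of bins is even and $L\ge w/4$. There is a task with $Y=f^*(X)$ and $f^*\in\mathcal F$ on which $\|m-f^*\|\to cw$ along every minimizing sequence of HL-Projected.*
2. *For sampled Gaussian targets and $w\le\sigma\le\psi$, Proposition 1 holds with $\Delta$ replaced by $\sigma\big(e^{-9\sigma^2/w^2}+e^{-\psi^2/2\sigma^2}\big)$.*

Thus HL-Projected, which has no bias when inputs are fitted separately, has the largest worst-case bias of the three on noiseless linear tasks with fine bins and ample padding. This is consistent with the small advantage of HL-Gauss over HL-Projected reported by Imani et al. (2026), although it does not establish the cause of that advantage.

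**Limitations of the analysis.** We do not compute the absolute constants. The results assume an unregularized, stationary last layer and measure error under the training distribution. The comparison is with least squares on the same features, rather than with a separately trained network.

## 4 Conclusion and Future Work

We determined the worst-case bias of HL-Gauss with finite support and finite capacity. It consists of a noise term, a discretization term, and a truncation term, and each is necessary. The analysis suggests two choices to test empirically: scaling $\sigma$ with the residuals, and sampling the Gaussian density instead of integrating it. Extensions to weight decay and to test error remain open.

## Appendix A. Proofs

By rescaling we take $\sigma=1$. For $f\in\mathcal F$, write $r=Y-f(X)$, $\tau=\|r\|$, and $A=\|f-f^*\|$, so that $A\le\tau\le\|r\|_6$. Let $\beta^*=\sup_{|y|\le L}|\beta(y)|$.

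### A.1 Preliminaries

Suppose $F(x,z)=f_z(x)+F_0(x)$, with each $f_z\in\mathcal F$ and $F_0$ arbitrary. Since $q_Y$ and $h_X$ both sum to one, (1) gives
$$\mathbb E\sum_z(q_Y(z)-h_X(z))F(X,z)=0.\tag{4}$$

The distribution $q_y$ is obtained by conditioning $N$ on an interval containing zero, adding $y$, and rounding. This conditioning makes $|N|$ stochastically smaller. Hence, for $p\ge1$,
$$\Big(\sum_zq_y(z)|z-y|^p\Big)^{1/p}\le\|N\|_p+w/2,\tag{5}$$
and in particular $\beta^*\le1+w/2$. Jensen's inequality and (4) with $F=(z-f(x))^2$ give
$$\|m-f\|^2\le\mathbb E\sum_zq_Y(z)(z-f(X))^2\le\tau^2+2\tau\beta^*+(1+w/2)^2.\tag{6}$$

We use two standard inequalities for probability vectors:
$$\sum pF\le D_{KL}(p\|p')+\log\sum p'e^F,\qquad D_{KL}(p\|p')\le\tfrac12\sum(p+p')\log^2(p/p').\tag{7}$$
The first is the Donsker–Varadhan inequality. The second follows from $e^{-t}-1+t\le\frac12t^2\max\{1,e^{-t}\}$ with $t=\log(p/p')$.

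Finally,
$$u(t)=u(0)e^{-t^2/2+\Lambda(t)},\qquad\Lambda(t)=\log\frac{\int_{-w/2}^{w/2}e^{ts-s^2/2}ds}{\int_{-w/2}^{w/2}e^{-s^2/2}ds}.$$
The function $\Lambda$ is even. Its derivatives at $t$ are the cumulants of the density $\pi_t(s)\propto e^{-(s-t)^2/2}$ on $[-w/2,w/2]$, so
$$0<\Lambda''\le w^2/4,\qquad|\Lambda'''|\le w^3,\qquad|\Lambda''''|\le w^4.\tag{8}$$

### A.2 Discrete Gaussians

In this subsection $w\le1\le\psi$, so $\Delta=w^4+e^{-\psi^2/2}$. Define $\nu^{-2}=1-\Lambda''(0)$, which gives $1\le\nu^2\le4/3$. For $\mu\in\mathbb R$, let $g_\mu(z)\propto e^{-(z-\mu)^2/2\nu^2}$ be normalized over the bins. Denote its mean by $M(\mu)$ and its variance by $V(\mu)=\nu^2M'(\mu)$.

**Lemma 4.** *For all $\mu\in\mathbb R$ and $|y|\le L$:*

*(a) $V(\mu)\le\bar V:=\nu^2(1+Cw^8)$.*

*(b) $|M(\mu)-\mu|\le C(\Delta+(\mu-y)^2)$.*

*(c) $|\log(q_y(z)/g_y(z))|\le Cw^4(1+(z-y)^4)$.*

*Proof.* (a) We first verify the discrete form of the known fact that truncating a log-concave law reduces its variance (Burdett, 1996). Let $J$ have a positive log-concave mass function on $\{0,\dots,k\}$. Let $J_n$ be $J-n$ conditioned on $J\ge n$, with mean $e_n$. Ratios of successive masses are nonincreasing, so $e_n$ is nonincreasing. Therefore
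$$\tfrac12\mathbb E[J(J+1)]=\sum_{n=0}^ke_n\Pr(J\ge n)\le e_0(e_0+1),$$
which gives $\operatorname{Var}J\le e_0(e_0+1)$. Likewise $\operatorname{Var}J_1\le e_1(e_1+1)$. Since $e_0=\Pr(J\ge1)(e_1+1)$, the law of total variance gives
$$\operatorname{Var}J-\operatorname{Var}J_1=\Pr(J=0)\big[e_0(e_1+1)-\operatorname{Var}J_1\big]\ge0.$$
Thus adding a bin at either end cannot reduce $V(\mu)$, and it suffices to bound the variance on the infinite lattice $z_1+w\mathbb Z$, where $z_1$ is any center.

By Poisson summation,
$$\Theta(\mu):=\frac{w}{\sqrt{2\pi}\nu}\sum_{z\in z_1+w\mathbb Z}e^{-(z-\mu)^2/2\nu^2}=1+2\sum_{n\ge1}e^{-2\pi^2n^2\nu^2/w^2}\cos\frac{2\pi n(\mu-z_1)}w.$$
Hence
$$\Theta\ge\tfrac12,\qquad|\Theta'|+|\Theta''|\le Ce^{-18/w^2}\le Cw^8.\tag{9}$$
The variance on the lattice is $\nu^2+\nu^4(\log\Theta)''$, which proves (a).

(b) Suppose first that $|\mu-y|\le1/2$. Then $\mu$ lies in the support, at distance at least $\psi'=\psi-|\mu-y|\ge\psi/2$ from its ends. Write
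$$M(\mu)-\mu=\frac{w\sum_z(z-\mu)e^{-(z-\mu)^2/2\nu^2}}{w\sum_ze^{-(z-\mu)^2/2\nu^2}}.$$
At least $1/w$ centers are within distance one of $\mu$, so the denominator is at least $e^{-1/2}$. Summed over the whole lattice, the numerator would equal $\sqrt{2\pi}\nu^3\Theta'(\mu)$. Each omitted point is at a distance $t\ge\psi'+w/2$ from $\mu$, and
$$wte^{-t^2/2\nu^2}\le4\int_{t-w/2}^tse^{-s^2/2\nu^2}ds.$$
Summing gives $|M(\mu)-\mu|\le C(w^8+e^{-\psi'^2/2\nu^2})$.

Put $\eta=\max\{|\mu-y|,w\}$. If $\psi\eta\le1$, then (8) gives $\psi'^2/\nu^2\ge\psi^2-9/4$. Otherwise $\psi'\ge1/(2\eta)$, so $e^{-\psi'^2/2\nu^2}\le C\eta^4$. Both cases give (b). For $|\mu-y|>1/2$, use the bound at $\mu=y$, together with $0\le M'\le C$ and $|\mu-y|\le2(\mu-y)^2$.

(c) The logarithm of $\sum_zg_\mu(z)e^{t(z-M(\mu))}$ has second derivative $V(\mu+\nu^2t)$. By (a),
$$\log\sum_zg_\mu(z)e^{t(z-M(\mu))}\le\bar Vt^2/2\quad\text{for all }t.\tag{10}$$
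With (b), this bounds every fixed moment of $g_y$ about $y$ by a constant. The choice of $\nu$ gives $\log(q_y/g_y)=\rho-\rho_0$, where $\rho_0$ does not depend on $z$ and
$$\rho(z)=\Lambda(z-y)-\tfrac12\Lambda''(0)(z-y)^2,\qquad|\rho(z)|\le w^4(z-y)^4.$$
Nonnegativity of both KL-divergences gives $\sum g_y\rho\le\rho_0\le\sum q_y\rho$. The moment bounds and (5) now give $|\rho_0|\le Cw^4$. ∎

We record three consequences. For any probability vector $p$, with $\kappa=D_{KL}(p\|g_\mu)$,
$$\Big(\sum_zzp(z)-M(\mu)\Big)^2\le2\bar V\kappa,\qquad\sum_zp(z)(z-M(\mu))^2-V(\mu)\le C(\sqrt\kappa+\kappa).\tag{11}$$
The first bound follows from (7) and (10) by optimizing $t$. For the second, (10) makes $(z-M(\mu))^2-V(\mu)$ a centered subexponential variable under $g_\mu$. Its log moment generating function is at most $Ct^2$ for $0<t\le c$. Then (7) gives the bound $\kappa/t+Ct$, and we optimize $t$.

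Next, Lemma 4(c), (7), and the moment bounds give
$$\Gamma:=\sup_{|y|\le L}D_{KL}(q_y\|g_y)\le Cw^8.$$
By (11), the mean of $q_y$ is within $\sqrt{2\bar V\Gamma}$ of $M(y)$. With Lemma 4(b), this gives $\beta^*\le C\Delta$.

Finally, $\log(g_y/g_\mu)$ is affine in $z$ with slope $(y-\mu)/\nu^2$, so
$$D_{KL}(q_y\|g_\mu)=D_{KL}(q_y\|g_y)+D_{KL}(g_y\|g_\mu)+\frac{y-\mu}{\nu^2}\Big(\sum_zzq_y(z)-M(y)\Big).$$
By (10) applied to $g_y$, the middle term is at most $\bar V(y-\mu)^2/2\nu^4$. Completing the square yields
$$\sqrt{2\bar VD_{KL}(q_y\|g_\mu)}\le\frac{\bar V}{\nu^2}|y-\mu|+\sqrt{2\bar V\Gamma}\le(1+Cw^8)|y-\mu|+Cw^4.\tag{12}$$

### A.3 Proof of Proposition 1

Multiplying (1) by $z$ and summing shows that $Y+\beta(Y)-m(X)$ is orthogonal to $\mathcal F$ **(Statement 1)**.

Suppose $w>1$ or $\psi<1$. Then $1+w\le C\Delta$, and (6) gives $\|m-f\|\le\tau+C\Delta$. Statements 2 and 3 follow from the triangle inequality and $\tau\le R\le\min\{R,R^2\}+1$. We may therefore assume $w\le1\le\psi$.

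Set
$$g=g_{f(X)},\qquad D=m(X)-M(f(X)),\qquad\kappa=D_{KL}(h_X\|g),\qquad K=\mathbb E\kappa.$$
The function $\log(h_X/g)$ has the form required in (4). Consequently,
$$K=\mathbb E\sum_zq_Y(z)\log\frac{h_X(z)}{g(z)}\le\mathbb ED_{KL}(q_Y\|g)<\infty,\qquad\|D\|^2\le2\bar VK,\tag{13}$$
where the last inequality is (11).

*The factor two.* Equations (12) and (13) give $\|D\|\le(1+Cw^8)\tau+Cw^4$. Lemma 4 gives
$$|Y-M(f(X))|\le C\Delta+(1+Cw^8)|r|,\qquad|M(f^*)-f^*|\le C\Delta.$$
If $\tau\le w^{-4}$, then $w^8\tau\le\Delta$, and both claims of Statement 3 follow. If $\tau>w^{-4}$, they follow from (6), which gives
$$\|m-f\|\le\tau+\beta^*+C/\tau\le\tau+C\Delta$$
**(Statement 3)**.

*The factor one.* Let $R_0\le1$ be a small absolute constant. If $R>R_0$, then (2) follows from $\|m-f^*\|\le\|Y-m\|\le2R+C\Delta$. Assume $R\le R_0$, and put
$$\varepsilon=R^2+\Delta,\qquad\tilde r=r\,\mathbf 1\{r^2\le R\}.$$
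Since $\mathbb Er^6=R^6$, we have $\|r-\tilde r\|\le R^2$. Define
$$t_z=\frac{\tilde r\,(z-M(f(X)))}{\nu^2},\qquad s=\sum_zg(z)t_z^2,\qquad v(z)=1+t_z+\frac{t_z^2-s}2.$$
For small $R_0$, we have $s\le C\tilde r^2\le1/2$. Thus $v=\frac12(1+t_z)^2+\frac12(1-s)\ge1/4$, and $gv$ is a probability vector. The inequality $\log a\le a-1$, applied to $a=h_Xv/q_Y$, gives
$$\sum_zq_Y\log\frac{h_X}g\le D_{KL}(q_Y\|gv)+\Big(\sum_zh_Xv-1\Big).\tag{14}$$

Consider the first term on the event $r^2\le R$. There,
$$\log(g_Y/g)=t_z-\log\sum_{z'}g(z')e^{t_{z'}},$$
and the subtracted logarithm lies in $[0,Cr^2]$ by (10). Since $v\ge1/4$, we have $|\log v-(v-1)|\le C(v-1)^2$, and hence $|\log v-t_z|\le C(t_z^2+t_z^4+s)$. Also $|M(f(X))-Y|\le C$. Together with Lemma 4(c), these bounds give
$$\Big|\log\frac{q_Y(z)}{g(z)v(z)}\Big|\le C(r^2+w^4)\big(1+(z-Y)^4\big).$$
By (5) and (10), $q_Y$ and $gv$ have bounded eighth moments about $Y$. So (7) gives $D_{KL}(q_Y\|gv)\le C(r^4+w^8)$. On the event $r^2>R$ we have $v=1$, and (12) bounds this divergence by $C((r-\tilde r)^2+w^8)$. Therefore
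$$\mathbb ED_{KL}(q_Y\|gv)\le C\varepsilon^2.$$

By (11), the second term of (14) is at most $\tilde rD/\nu^2+C\tilde r^2(\sqrt\kappa+\kappa)$. Since $D$ depends only on $X$,
$$\mathbb E[\tilde rD]\le\mathbb E[(f^*-f)D]+R^2\|D\|.$$
Moreover, $\mathbb E[\tilde r^2\sqrt\kappa]\le R^2\sqrt K$ and $\mathbb E[\tilde r^2\kappa]\le RK$. Taking expectations in (14) and using (13), we obtain
$$\nu^2K\le\mathbb E[(f^*-f)D]+C\big(\varepsilon^2+R^2\sqrt K+RK\big).\tag{15}$$

The first term on the right is at most $CA\sqrt K$. For small $R_0$, the term $CRK$ can be absorbed on the left, so $\sqrt K\le C(A+\varepsilon)$. We substitute this back into (15), using $R(A+\varepsilon)\le2\varepsilon$, $w^8\le\varepsilon$, and $A+\varepsilon\le4$:
$$\|D\|^2\le2\nu^2K+Cw^8K\le2\,\mathbb E[(f^*-f)D]+C\varepsilon(A+\varepsilon).$$
Equivalently,
$$\|D-(f^*-f)\|^2\le A^2+C\varepsilon(A+\varepsilon),$$
so $\|D-(f^*-f)\|\le A+C\varepsilon$. Now $m-f^*=D-(f^*-f)+(M(f)-f)$, and Lemma 4(b) gives $\|M(f)-f\|\le C(\Delta+\|r\|_4^2)\le C\varepsilon$ **(Statement 2)**. ∎

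### A.4 Symmetric Tasks

A *symmetric task* has input $X=(\xi,j)$. Here $\xi$ is a uniform sign, and $j\in\{1,2\}$ is independent of $\xi$ with probabilities $p_j>0$. The label is $\xi Y_j$, where $Y_1,Y_2$ are independent of $X$. The features are $(1,j,\xi a_j)$, with $a_j>0$.

Let $s_j=\mathbb Eq_{Y_j}$, and let $e_j$ and $o_j$ be its even and odd parts in $z$. Then
$$o_j=e_j\tanh(a_jT_j),\qquad T_j(z)=\frac1{2a_j}\log\frac{s_j(z)}{s_j(-z)}.$$
Write $\bar f=f^*+\mathbb E[\beta(Y)\mid X]$.

**Lemma 5.** *(a) The stationary histogram is $h_{\xi,j}=e_j(1+\xi\tanh(a_jT))$, where $T(z)$ is the unique solution of*
$$\sum_jp_ja_j\delta_j(z)=0,\qquad\delta_j:=e_j\tanh(a_jT)-o_j.\tag{16}$$

*(b) Suppose $p_1=p_2$, $w\le1$, $a_j\in[1,2]$, and $|Y_j|\le2\le L$. If $T_2\ge T_1$ for $z>0$ and $T_2-T_1\ge\eta$ on $[1,2]$, then $\|m-\bar f\|\ge c\eta$.*

*Proof.* (a) The left side of (16) is strictly increasing in $T$ and has a zero between $T_1$ and $T_2$. By uniqueness, $T$ is odd, so $h_{\xi,j}$ sums to one. For each $z$,
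$$\log h_{\xi,j}=\log\frac{e_j}{\cosh(a_jT)}+\xi a_jT$$
lies in $\mathcal F$. Since $q_{-y}(z)=q_y(-z)$, we have $h_X-\mathbb E[q_Y\mid X]=\xi\delta_j$. This is orthogonal to functions of $j$ by symmetry, and to $\xi a_j$ by (16). Thus (1) holds.

(b) For $z>0$ we have $T_1\le T\le T_2$, so $\delta_1\ge0$. For $|z|\le2$ we have $cw\le s_j(z)\le Cw$. Hence on $[1,2]$ the values $T_1,T,T_2$ are bounded and $e_j\ge cw$. The mean value theorem and (16) give
$$\eta\le(T_2-T)+(T-T_1)\le C(|\delta_2|+\delta_1)/w\le C\delta_1/w.$$
There are at least $1/(2w)$ centers in $[1,2]$. Therefore $|(m-\bar f)(\xi,1)|=2\sum_{z>0}z\delta_1(z)\ge c\eta$. ∎

### A.5 Proof of Proposition 2

The upper bound is (2) with $f=f^*$. For the lower bound, let $\mathcal B$ be the supremum restricted to at most four inputs and three features. A constant label with a constant feature shows that $\mathcal B\ge\beta^*$. It follows that every task in this supremum satisfies
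$$\|m-\bar f\|\le\|m-f^*\|+\beta^*\le2\mathcal B.\tag{17}$$
Steps 1 and 2 fix a small absolute constant $w_0\le1$. The constant $C_0$ is chosen afterward.

**Step 1: Discretization for $w\le w_0$.** Take the noiseless symmetric task with $p_1=p_2$ and $Y_j=a_j=j$. With $U_j$ uniform on $[-j,j]$,
$$T_j(z)=z-\frac{\Lambda(z+j)-\Lambda(z-j)}{2j}=z-\mathbb E\Lambda'(z+U_j).$$
Let $H(s)=\mathbb E(U_2-s)_+-\mathbb E(U_1-s)_+$. This function is even, nonnegative, nonincreasing in $|s|$, and supported on $[-2,2]$, with integral $1/2$. Taylor's formula gives
$$T_2(z)-T_1(z)=-\int\Lambda'''(z+s)H(s)\,ds=\int_0^\infty(-\Lambda'''(t))\big(H(t-z)-H(t+z)\big)dt.\tag{18}$$

We claim that $\Lambda'''(t)\le0$ for $t>0$. This is an instance of the GHS inequality (Ellis et al., 1976), and it has a short direct proof. By (8), the mean $\mu=\Lambda'(t)$ of $\pi_t$ lies in $(0,t)$. Thus $G(s)=\pi_t(\mu+s)-\pi_t(\mu-s)$ is positive for $0<s<s_0:=w/2-\mu$ and nonpositive for $s>s_0$. Since $\int_0^\infty sG(s)\,ds=0$,
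$$\Lambda'''(t)=\int_0^\infty s(s^2-s_0^2)G(s)\,ds\le0.$$
By (18), $T_2\ge T_1$ for $z>0$.

As $w\to0$, the law $\pi_t$ rescaled by $1/w$ converges to the uniform law on $[-1/2,1/2]$, uniformly for $|t|\le4$. That law has fourth cumulant $-1/120$. So for small $w_0$ we have $-\Lambda''''\ge w^4/240$ on $[-4,4]$. Differentiating (18), which vanishes at zero, gives $T_2-T_1\ge w^4/480$ on $[1,2]$. Lemma 5(b) and (17) yield $\mathcal B\ge cw^4$.

**Step 2: Small noise for $w\le w_0$.** Let $B=\min\{R,1\}$. Take $p_1=p_2$, $a_1=a_2=1$, $Y_2=1$, and $Y_1=1\pm B$ with equal probabilities. Then $f^*=\xi\in\mathcal F$. Define
$$P(t)=Bt-\frac{\Lambda(t+B)-\Lambda(t-B)}2,\qquad Q(t)=\frac{\Lambda(t+B)+\Lambda(t-B)}2-\Lambda(t),$$
and $\gamma=\frac12\log(Z(1-B)/Z(1+B))$. The function $P$ is odd and $Q$ is even. By (8), $P'\ge3B/4$ and $|Q'|\le B^2w^3$. For large $C_0$ we have $|(\log Z)'|\le1/4$ on $[0,2]$, so $|\gamma|\le B/4$.

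Substitution shows that $s_1(z)/s_2(z)$ is proportional to $e^{Q(z-1)}\cosh(P(z-1)+\gamma)$. Therefore
$$2(T_2-T_1)(z)=Q(z+1)-Q(z-1)+\log\frac{\cosh(P(z+1)-\gamma)}{\cosh(P(z-1)+\gamma)}.$$
For $z>0$, the two arguments of $\cosh$ have half-sum at least $3Bz/4$ and half-difference at least $B/2$. For $a,a'\ge0$,
$$\log\frac{\cosh(a+a')}{\cosh(a-a')}=2\operatorname{artanh}(\tanh a\tanh a')\ge2\tanh a\tanh a'.$$
The logarithmic term is thus at least $cB^2\min\{z,1\}$. Since $Q$ is even, $|Q(z+1)-Q(z-1)|\le2B^2w^3\min\{z,1\}$. For small $w_0$, we conclude that $T_2-T_1\ge cB^2\min\{z,1\}$. Lemma 5(b) and (17) give $\mathcal B\ge c\min\{R,1\}^2$.

**Step 3: Truncation and coarse bins.** Let $S=y+N$, and let $[S]$ be the nearest point of $z_1+w\mathbb Z$. Then
$$Z(y)\beta(y)=\beta_\infty(y)-\mathbb E\big[([S]-y)\mathbf 1\{|S|>b\}\big],\tag{19}$$
where $\beta_\infty(y)=\mathbb E\big[[S]\big]-y$ is given by the classical series
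$$\beta_\infty(y)=\sum_{n\ge1}\frac{(-1)^nw}{\pi n}e^{-2\pi^2n^2/w^2}\sin\frac{2\pi n(y-z_1)}w.$$

Suppose $w\le w_0$ and take $y=L$. On $S>b$ we have $[S]-y\ge N/2$, and on $S<-b$ we have $|[S]-y|\le2|N|$. The expectation in (19) is therefore at least
$$\frac1{\sqrt{2\pi}}\Big(\tfrac12e^{-\psi^2/2}-2e^{-(\psi+2L)^2/2}\Big)\ge ce^{-\psi^2/2}.$$
Since $|\beta_\infty|\le Cw^4$, we get $\mathcal B\ge ce^{-\psi^2/2}-Cw^4$. Combined with Step 1, this gives $\mathcal B\ge c\Delta$.

Suppose $w>w_0$. The first Fourier coefficient shows that $|\beta_\infty(y)|\ge\frac w{2\pi}e^{-2\pi^2/w_0^2}$ for some $|y|\le w$. By Cauchy–Schwarz, the expectation in (19) has magnitude at most $(1+w)\Pr(|N|>L-w)^{1/2}$. For large $C_0$, this is at most half of the preceding lower bound. Hence $\mathcal B\ge cw$. Since $\Delta\le w+1\le Cw$, again $\mathcal B\ge c\Delta$.

**Step 4: Large noise.** Fix $\alpha\in(0,1)$ and $p\in(0,1/2)$. Take $a_1=1$, $a_2=\alpha$, and $p_2=p$. Let $Y_j\in\{-\ell,\ell\}$ have mean $\lambda_j\ell$, where $\lambda_1=1$ and $\lambda_2\in\{\alpha,-1\}$. Then $e_1=e_2=e$ and $o_j=\lambda_j\omega e$, where
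$$e=\frac{q_\ell+q_{-\ell}}2,\qquad\omega=\frac{q_\ell-q_{-\ell}}{q_\ell+q_{-\ell}}.$$
Equation (16) becomes
$$(1-p)\tanh T+p\alpha\tanh(\alpha T)=\omega\,(1-p+p\alpha\lambda_2).$$
Since $0<1-p+p\alpha\lambda_2<1-p+p\alpha$, the solution is a continuous odd function of $\omega\in[-1,1]$. Let $T_*$ be its value at $\omega=1$.

By (5) and Chebyshev's inequality,
$$\sum_ze(z)\Big(\frac z\ell-\operatorname{sign}z\Big)^2+\sum_ze(z)\,|\omega(z)-\operatorname{sign}z|\le\frac{C(1+w)^2}{\ell^2}.$$
Lemma 5(a) therefore gives
$$m(\xi,j)/\ell\longrightarrow\xi\tanh(a_jT_*)\quad\text{as }\ell/(1+w)\to\infty,\tag{20}$$
uniformly over the choice of bins. Also,
$$(1-p)(1-\tanh T_*)=p\alpha(\tanh(\alpha T_*)-\lambda_2)\le2p,$$
so $T_*\to\infty$ as $p\to0$.

Take $\lambda_2=\alpha=1/2$ and $\ell=R/2$. Then $f^*=\ell\xi a_j\in\mathcal F$ and $|Y-f^*|\le R$. Fix $p$ so that $\tanh(T_*/2)\ge3/4$. By (20), there is an absolute constant $C_1$ such that $\mathcal B\ge cR$ whenever $R\ge C_1(1+w)$.

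If $R<C_1(1+w)$, then $\mathcal B\ge c\min\{R,R^2\}$ follows from Step 2 when $w\le w_0$, and from $\mathcal B\ge cw$ when $w>w_0$. Together with Step 3, this proves **Statement 1**.

For the optimal factors, let $\ell\to\infty$ with $L\ge\ell$, and then let $p\to0$. With $\lambda_2=\alpha$, the inputs with $j=2$ give
$$\|Y-f^*\|=\ell\sqrt{p(1-\alpha^2)},\qquad\|m-f^*\|\ge\ell\sqrt p\,(1-\alpha-o(1)).$$
With $\lambda_2=-1$ and $f=\ell\xi a_j$, they give
$$\|Y-f\|=\ell\sqrt p\,(1+\alpha),\qquad\|Y-m\|\ge\ell\sqrt p\,(2-o(1)).$$
The term $C\Delta$ stays fixed as $\ell\to\infty$. Letting $\alpha\to0$ proves **Statement 2**. ∎

### A.6 Proof of Proposition 3

For HL-Projected, take the symmetric task with $p_1=p_2$ and $Y_j=a_j=jw/8$. All targets are supported on the centers $\pm w/2$ and are positive on both. The loss is the loss of $h$ conditioned on these two bins, plus $-\mathbb E\log h_X(\{\pm w/2\})$. The intercepts of the other bins can send the second term to zero without changing the first. Every minimizing sequence therefore converges to the unique two-bin fit.

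The proof of Lemma 5(a) applies to this fit and gives $m(\xi,j)=\xi(w/2)\tanh(jt)$, where $t$ does not depend on $w$. Zero bias would require $\tanh t=1/4$ and $\tanh2t=1/2$, which are incompatible. Hence $\|m-f^*\|/w$ is a positive absolute constant **(Statement 1)**.

For sampled Gaussian targets, repeat Sections A.2 and A.3 with $\nu=1$ and with $e^{-9/w^2}$ in place of $w^4$. Equation (9) supplies the required square of this quantity. In Lemma 4(b), take $\eta=|\mu-y|$, since $w$ entered $\eta$ only to compare $\nu$ with one. Lemma 4(c) is immediate because $q_y=g_y$. The moment bounds (5) are replaced by those from (10) and Lemma 4(b), so (6) holds with an absolute constant as its last term. The remaining steps are unchanged **(Statement 2)**. ∎
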